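# The Price of Cancelling Recorded Disturbances in Data-Driven Tube-Based Predictive Control

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Data-driven tube-based predictive control forms nominal predictions by combining recorded trajectories so that their recorded disturbances cancel. The norm of the coefficient vector measures how strongly errors in the recorded states are amplified. We determine this norm when the experimenter chooses a power-limited input but cannot choose the bounded, persistently exciting, possibly correlated disturbance. Let $L$ be the horizon, $T$ the number of data columns, and $q$ the number of disturbance channels. For stable controllable plants and $L\ll T\ll L^2/\log L$, the best input design against the worst disturbance yields the norm $T^{-1/2}\exp((\pi/2+o(1))qL^2/T)$. The customary order $T^{-1/2}$ requires $T$ to be quadratic in $L$. Approximate cancellation does not remove the loss. Suppose also that inputs and disturbances enter in independent directions, and that $\rho=T/L$ is large and fixed. For long horizons and noise levels $\rho^{-L/3}\le\sigma\le1$, the best noise-independent coefficients give a prediction error that scales as $\sigma^{1-\gamma}L^{\gamma/2}$, with $\gamma$ asymptotic to $\pi q/(2\rho\log\rho)$ for large $\rho$. The lower bounds come from explicit narrow-band disturbances, and white inputs match them.

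## I. INTRODUCTION

The fundamental lemma [2] represents each finite trajectory of a linear system as a combination of windows cut from one experiment. Kerz et al. [1] build a stochastic tube-based controller on this representation. They record the disturbance along with inputs and states, and obtain nominal trajectories from coefficient vectors $\alpha$ that annihilate the disturbance Hankel matrix. Of the recorded disturbance they require boundedness and persistency of excitation, which a record of length proportional to the horizon can provide.

For inexact data, [1, Sec. VI] observes that $\alpha$ amplifies the noise in the record, proposes regularization, and asks for a bound on the prediction error. We study how good such a bound can be. The difficulty is that one of the two exciting signals cannot be designed.

#### Related work

Recorded disturbances also enter the stochastic fundamental lemma [3], while [4] treats unrecorded ones. Both assume joint excitation by input and disturbance. Quantitative versions of the fundamental lemma [5], [6] turn a given level of excitation into a singular value bound, but do not say which level is achievable when some channels cannot be chosen. For white signals, $O(L\log L)$ columns give a well-conditioned Hankel matrix [7], and $O(L)$ columns do not [8]. The online design in [10] prescribes a singular value of the input-state data under unmeasured disturbances. Conceptually, the closest work is that of Chiuso and Picci [9], who trace the ill-conditioning of subspace identification to nearly parallel row spaces. We know of no earlier bound on the cost of disturbance cancellation that holds for all input designs.

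Our proofs borrow Dolph's filter [11], interpolation by decimated factors as used in super-resolution [12], Fourier extension by tapering [13], and the sharp Remez inequality [14].

#### Contribution

We construct disturbances whose cancellation also removes a frequency band from the input, whichever input is applied (Theorem 1). We then show that against a white input, no bounded disturbance does more harm, up to lower-order terms in the exponent (Theorem 2). Both results are asymptotic in $T/L$ and cover exact as well as penalized cancellation. They show that the assumptions of [1] guarantee coefficients of order $T^{-1/2}$ only for experiments of quadratic length.

#### Outline

Section II sets up the problem and Section III collects tools. Sections IV and V prove the two theorems. Section VI applies them to prediction, and Section VII concludes.

### NOTATION

Norms are Euclidean or spectral, and $\|\cdot\|_\infty$ is the largest absolute entry. We identify a stacked vector $a=(a_0,\dots,a_{L-1})$ with the polynomial $a(z)=\sum_j a_jz^j$ and call it a filter. Angles and their distances are taken modulo $2\pi$. Integrals over $z=e^{i\omega}$ and the measure $|\mathcal S|$ refer to $d\omega/2\pi$, so that $\int|a|^2=\|a\|^2$. The $p\times p$ Toeplitz matrix with symbol $w$ is $\mathcal T_p(w)$, and $\mathsf T_D$ is the Chebyshev polynomial of degree $D$. Positive constants $c,C$ may change between occurrences. They may depend on the accuracy $\eta$, the dimensions and the input law, and in Section VI on the plant.

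## II. PROBLEM SETUP

Consider the system

$$x_{k+1}=Ax_k+Bu_k+Ed_k,\qquad x_k\in\mathbb R^{n_x},\ u_k\in\mathbb R^m,\ d_k\in\mathbb R^q. \tag{1}$$

### A. Available data

An experiment provides $u=(u_0,\dots,u_{N-1})$, $d=(d_0,\dots,d_{N-1})$ and $x_0,\dots,x_N$. The Hankel matrices $H_u,H_d$ have $L$ block rows, $H_x$ has $L+1$, and all have $T=N-L+1$ columns. The first block row of $H_x$ is $X$. If

$$X\alpha=\xi,\qquad H_u\alpha=v,\qquad H_d\alpha=0, \tag{2}$$

then $H_x\alpha$ is the undisturbed trajectory $\zeta(\xi,v)$ with initial state $\xi$ and planned input $v$. This is the nominal predictor of [1]. Its pre-stabilizing feedback only reparametrizes $v$, and its extra block row in $H_d$ only adds a constraint.

**Remark 1.** Assumption 1 of [1] asks that $u$ and $d$ be persistently exciting separately. This does not make (2) solvable, as $d=u$ shows. We therefore allow inputs that are random or depend on $d$.

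### B. Quantities of interest

**Definition 1** (Coefficient gain). With $\min\emptyset=\infty$,

$$G=\sup_{\|(\xi,v)\|=1}\ \min\{\|\alpha\| : \alpha\text{ satisfies (2)}\}.$$

No regularizer that retains (2) can improve on $G$. To cover approximate cancellation as well, we introduce a tolerance $s\ge0$.

**Definition 2** (Residual excitation).

$$\psi_s(u,d)^2=\min_{a\in\mathbb R^{mL},\,\|a\|=1}\ \min_{b\in\mathbb R^{qL}}\ \|H_u^\top a+H_d^\top b\|^2+s^2\|b\|^2 .$$

Thus $\psi_0$ is the excitation left in $H_u$ after the row space of $H_d$ is projected out. Admitting complex $a,b$ does not change $\psi_s$, since real and imaginary parts decouple. Our results are expressed through

$$\rho=\frac TL,\qquad n=\min\Big\{L,\ \frac{\log(T/s)}{\log\rho}\Big\},\qquad \lambda=\frac{\pi qn}{2\rho}. \tag{3}$$

For $s=0$ we set $n=L$, so that $\lambda=\pi qL^2/(2T)$. If $\rho$ and $\lambda$ are large, then so are $n$, $L$ and $n/\lambda$.

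The matching design uses the following inputs.

**Assumption 1.** The entries of $u$ are i.i.d. and sub-Gaussian, with mean zero and variance one. For some $c_0>0$, their characteristic function has modulus at most $(1+c_0x^2)^{-1/2}$.

Uniform and Gaussian inputs qualify.

## III. FILTERS AND RANDOM INPUTS

**Lemma 1** (Concentrated filter). For integers $2\le k\le M$, there is a polynomial $g$ of degree less than $M$, with nonnegative coefficients and $g(1)=1$, such that for $h=50k/M$,

$$|g(e^{i\omega})|\le e^{-k}\ \text{ if } |\omega|\ge h,\qquad \int_{|\omega|\ge h}|g|^2\le e^{-2k}\|g\|^2 .$$

**Lemma 2** (Sharp Remez inequality [14]). Let $p$ be a complex polynomial of degree at most $D$. If $|p|\le1$ on the unit circle outside a set of arc length $x<2\pi$, then $|p|\le\mathsf T_D(\sec(x/4))$ on the whole circle.

We will use that $\tfrac12e^{Dy}\le\mathsf T_D(\sec y)\le e^{D\tan y}$ for $0\le y<\pi/2$.

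**Lemma 3** (Random inputs). Let Assumption 1 hold.

(a) [7, Thm. 3.4] If $m=1$, $T\ge2L$ and $t\ge1$, then $\|H_uH_u^\top/T-I\|\le C(\delta+\sqrt\delta)$ with probability at least $1-e^{-t}$, where $\delta=L(\log L+t)/T$.

(b) Every real matrix $S$ satisfies $\mathbb E\,e^{-\|Su\|^2/2}\le\det(I+cSS^\top)^{-1/4}$.

Part (b) is a variant of the small-ball bounds in [15]. It is proved in the Appendix, as is Lemma 1.

## IV. A DISTURBANCE THAT LIMITS EVERY INPUT

The idea is to give each disturbance channel about $n$ closely spaced tones. Together, the tones reproduce any signal in a narrow band over the length of the record. A filter of length $L$ confines any input to that band, up to an error of about $e^{-\lambda}$.

**Theorem 1** (Loss of excitation). For every $\eta\in(0,1)$ there is $C_0=C_0(\eta,q)$ such that the following holds if $\rho,\lambda\ge C_0$. Write $\mathcal N(d^\circ)=\{d:\|d-d^\circ\|_\infty\le\rho^{-n}\}$.

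(a) There is a sum of sinusoids $d^\circ$ with $\|d^\circ\|_\infty\le\frac12$ such that

$$\psi_s(u,d)\le\sqrt L\,e^{-(1-\eta)\lambda}\|u\|\qquad\text{for all }u\text{ and all }d\in\mathcal N(d^\circ).$$

(b) Let $\lambda'=\lambda\min\{1,L/(2n)\}\ge\lambda/2$. For every random input with $\mathbb E\|u\|^2<\infty$, there is a deterministic sum of sinusoids $d^\circ$ with $\|d^\circ\|_\infty\le\frac12$ such that

$$\mathbb E\sup_{d\in\mathcal N(d^\circ)}\psi_s(u,d)^2\le e^{-2(1-\eta)\lambda'}\,\mathbb E\|u\|^2 .$$

Part (a) covers closed-loop experiments and inputs designed with full knowledge of $d$. Part (b) removes the factor $\sqrt L$ for inputs designed in advance.

*Proof:* It suffices to obtain $1-O(\eta)$ in place of $1-\eta$ for small $\eta$. In case (b), replace $n$ by $\min\{n,L/2\}$, which turns $\lambda$ into $\lambda'$ and can only enlarge $\mathcal N$. In both cases $s\le T\rho^{-n}$.

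*Step 1: the disturbance.* Let $n_0$ be the largest even integer not exceeding $(1-2\eta)n$. For a center frequency $\theta$, put

$$M_1=\lfloor\eta T\rfloor,\qquad T_1=T+2M_1,\qquad \Omega=\frac{\pi qn_0}{T_1},\qquad \nu_j=\theta+\frac{(2j-1)\pi}{T_1}.$$

Modulo $T_1$, the indices with $|\nu_j-\theta|<\Omega$ form the set $J=\{1-qn_0/2,\dots,qn_0/2\}$. Split $J$ into sets $J_1,\dots,J_q$ of size $n_0$, each invariant under $j\mapsto1-j$. Define channel $r$ of $d^\circ$ by

$$d^\circ_{t,r}=\frac1{4n_0}\sum_{\nu\in\mathcal S_r}e^{i\nu t},\qquad \mathcal S_r=\{\pm\nu_j:j\in J_r\}.$$

This signal is real and bounded by $1/2$.

In case (a), take $\theta=0$ and $M=\lfloor(1-\eta)L/n_0\rfloor$. Then $\mathcal S_r$ has $n_0$ elements. In case (b), take $M=\lfloor(1-\eta)L/(2n_0)\rfloor$ and any $\theta$ in $\Theta=\{\theta:|\sin M\theta|\ge\frac12\}$, a set of measure $2/3$. In both cases $M\ge1$, $cL/n_0\le M\le L/n_0$, and $M\Omega\le\pi q/\rho$.

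*Step 2: isolating one tone.* Let $L_0=\lfloor\eta L\rfloor$ and $F(z)=(1+\dots+z^{L_0-1})/L_0$, so that $\|F\|^2=1/L_0$. For $j\in J_r$, set

$$p_j(z)=F(e^{-i\nu_j}z)\prod_{\nu\in\mathcal S_r\setminus\{\nu_j\}}\frac{z^M-e^{iM\nu}}{e^{iM\nu_j}-e^{iM\nu}} .$$

Among the frequencies $\nu_l$ with $l\in J_r\setminus\{j\}$, the $k$th nearest to $\nu_j$ is at distance at least $k\pi/T_1$. Since $M\Omega$ is small, the moduli of their denominators have product at least

$$(n_0-1)!\,\big(M\pi/(2T_1)\big)^{n_0-1}\ge(c/\rho)^{n_0}.$$

In case (b), each frequency $-\nu_l$ contributes a further denominator of modulus $2|\sin(M(\nu_j+\nu_l)/2)|\ge1-2M\Omega\ge\frac12$. Hence $p_j$ is well defined, has degree less than $L$, equals one at $\nu_j$, vanishes on the rest of $\mathcal S_r$, and satisfies

$$\|p_j\|\le(C\rho)^{n_0}/\sqrt L. \tag{4}$$

*Step 3: confining the input to the band.* Let $D=\lfloor(1-\eta)L\rfloor$ and $\Omega'=(1-\eta)\Omega$, and define

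$$a(e^{i\omega})=F(e^{i\omega})\,e^{iD\omega/2}\,\frac{\mathsf T_D\big(\cos(\omega/2)\sec(\Omega'/2)\big)}{\mathsf T_D(\sec(\Omega'/2))}.$$

By the parity of $\mathsf T_D$, this is a polynomial of degree less than $L$. It has $|a|\le a(1)=1$, and therefore $\|a\|^2\ge1/L$. For $|\omega|\ge\Omega'$ we have $|a|\le\varepsilon|F|$, where

$$\varepsilon=2e^{-D\Omega'/2}\le e^{-(1-O(\eta))\lambda}.$$

Extend the first input channel by zeros and write it as $\int U(\omega)e^{i\omega t}$. Applying $a_\theta(z)=a(e^{-i\theta}z)$ to this channel gives

$$y_t=\int a(e^{i(\omega-\theta)})\,U(\omega)\,e^{i\omega t},\qquad t\in\mathbb Z,$$

and $H_u^\top a_\theta=(y_t)_{0\le t<T}$. Split $y=y^{\rm in}+y^{\rm out}$, where $y^{\rm in}$ carries the frequencies $|\omega-\theta|\le\Omega'$.

*Step 4: reproducing the band.* Take $g$ from Lemma 1 with length $M_1$ and $k=\lfloor\eta\Omega M_1/50\rfloor\ge cn$. Convolve its coefficients with the indicator of $\{-M_1+1,\dots,T-1\}$. The result $\varphi$ takes values in $[0,1]$, equals one on $\{0,\dots,T-1\}$, and is supported on an interval of $T_1$ integers. On that interval, the sequences $(e^{i\nu_jt})_t$ with $j$ modulo $T_1$ form an orthogonal basis.

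Let $|\omega-\theta|\le\Omega'$ and $j\notin J$, so that $|\nu_j-\omega|\ge\eta\Omega$. At $\nu_j-\omega$, the Fourier transform of $\varphi$ is at most $e^{-k}$ times that of the indicator in modulus. By Parseval's identity, the component of $(\varphi_te^{i\omega t})_t$ outside $J$ has norm at most $e^{-k}\sqrt{T_1}$. We integrate over the band and apply the Cauchy–Schwarz inequality. The component of $\varphi y^{\rm in}$ outside $J$ then has norm at most

$$e^{-k}\sqrt{T_1\Omega/\pi}\,\|y\|=e^{-k}\sqrt{qn_0}\,\|y\|\le e^{-\lambda}\|y\| .$$

The remaining component is $\sum_{j\in J}\beta_je^{i\nu_jt}$, with $T_1\sum_j|\beta_j|^2\le\|y\|^2$. Let channel $r$ of $b$ be $-4n_0\sum_{j\in J_r}\beta_jp_j$. Then $H_{d^\circ}^\top b$ cancels this component on $\{0,\dots,T-1\}$, and (4) gives $\|b\|\le(C\rho)^{n_0+1}\|y\|/T$.

For $d\in\mathcal N(d^\circ)$, both $s$ and $\|H_d-H_{d^\circ}\|$ are at most $T\rho^{-n}$. Since $n_0+1\le(1-\eta)n$ and $\rho$ is large, $T\rho^{-n}\|b\|\le e^{-\lambda}\|y\|$. Testing Definition 2 with $(a_\theta,b)$ yields

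$$\psi_s(u,d)\,\|a\|\le\|y^{\rm out}\|+3e^{-\lambda}\|y\|. \tag{5}$$

*Step 5: conclusion.* For (a), insert $\|y^{\rm out}\|\le\varepsilon\|u\|$, $\|y\|\le\|u\|$ and $\|a\|\ge L^{-1/2}$ into (5).

For (b), average over $\theta\in\Theta$. The mean of $\|y\|^2$ is at most $\frac32\|a\|^2\|u\|^2$. The mean of $\|y^{\rm out}\|^2$ is at most $\frac32\varepsilon^2\|u\|^2/L_0\le C\varepsilon^2\|a\|^2\|u\|^2$. Square (5), take the expectation over $u$, and choose a $\theta$ that does not exceed the average. ∎

**Remark 2.** Phase shifts of the tones only rotate the coefficients $\beta_j$ in the definition of $b$. With random phases and a small white component, the example becomes a bounded stationary process. For $s=0$, the permitted white component is only $\rho^{-L}$, so $H_d$ is extremely ill-conditioned. However, $\psi_0\le\psi_s$, and the choice $s=T\delta$ gives a bound for exact cancellation that tolerates perturbations of size $\delta$.

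## V. A MATCHING INPUT DESIGN

We now show that the exponent $\lambda$, including the constant $\pi/2$, is the correct one.

**Theorem 2** (White inputs attain the exponent). Let Assumption 1 hold. For every $\eta\in(0,1)$ there are $c,C_0>0$ such that, if $\rho,\lambda\ge C_0$, every fixed $d$ with $\|d\|_\infty\le1$ satisfies

$$\Pr\big(\psi_s(u,d)\le e^{-(1+\eta)\lambda}\sqrt T\big)\le L\,e^{-c\rho\lambda^2}.$$

*Proof:* Let $\eta\le1/50$ and $\ell=(1+20\eta)\lambda$. It suffices to bound the probability that $\psi_s\le e^{-\ell}\sqrt T$. We may assume $\log L\le\rho\ell^2$, since the claim is otherwise trivial.

*Step 1: localization.* On this event, there are real $a,b$ with $\|a\|=1$ such that $y=H_u^\top a+H_d^\top b$ satisfies $\|y\|^2+s^2\|b\|^2\le e^{-2\ell}T$. Take $g$ and $h$ from Lemma 1 with $M=\lfloor\eta L\rfloor$ and $k=\lceil2\ell\rceil$. Then $h\le C\ell/L\le C/\rho$. For independent uniform angles $\theta,\phi$, put

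$$\tilde g(z)=\frac{\sqrt2}{\|g\|}\sum_jg_j\cos(j\theta+\phi)z^j,\qquad a'=\tilde ga,\qquad b'=\tilde gb .$$

Let $H_u',H_d'$ be the Hankel matrices of the same record with depth $L'=L+M-1$. The vector $y'=H_u'^\top a'+H_d'^\top b'$ has entries $\sum_j\tilde g_jy_{t+j}$.

The coefficients of $\tilde g$ are uncorrelated, with total variance one. Averaging over $\theta,\phi$ gives $\mathbb E\|a'\|^2=1$, $\mathbb E\|b'\|^2=\|b\|^2$ and $\mathbb E\|y'\|^2\le\|y\|^2$. The average of $|\tilde g(e^{i\omega})|^2$ over $\phi$ is

$$\frac{|g(e^{i(\omega-\theta)})|^2+|g(e^{i(\omega+\theta)})|^2}{2\|g\|^2}.$$

Hence the energy $\Delta$ of $a'$ at distance more than $h$ from both $\theta$ and $-\theta$ has mean at most $e^{-4\ell}$. Some choice of angles therefore satisfies

$$\frac{\|y'\|^2+s^2\|b'\|^2}{e^{-2\ell}T}+e^{4\ell}\Delta<3\|a'\|^2 .$$

Rescale so that $\|a'\|=1$. Round $|\theta|$ to a fixed grid in $[0,\pi]$ with spacing at most $h$ and at most $L$ points, and call the grid point $\theta$ again. Let $\mathcal W(x)$ be the set of angles within $x$ of $\theta$ or $-\theta$. We have obtained

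$$\|y'\|+s\|b'\|\le\sqrt6\,e^{-\ell}\sqrt T,\qquad a'\in\mathcal A_\theta, \tag{6}$$

where $\mathcal A_\theta$ consists of the unit vectors of $\mathbb R^{mL'}$ with energy at most $3e^{-4\ell}$ outside $\mathcal W(2h)$.

*Step 2: a net.* Let $\mathcal V$ be spanned by the eigenvectors of $\mathcal T_{L'}(1_{\mathcal W(2h)})\otimes I_m$ with eigenvalue at least $1/2$. Taking the trace shows $\dim\mathcal V\le C\ell$. Every element of $\mathcal A_\theta$ is within $\sqrt6e^{-2\ell}$ of $\mathcal V$. A maximal $6e^{-2\ell}$-separated subset of $\mathcal A_\theta$ thus projects to an $e^{-2\ell}$-separated subset of the unit ball of $\mathcal V$. This net has at most $e^{C\ell^2}$ elements.

*Step 3: the disturbance has small local rank.* For each grid point, we construct a real polynomial $f$ of degree at most $2\eta T$, with $|f|\le1$ on the circle and $|f|\ge\frac12$ on $\mathcal W(3h)$. It defines a contraction $(\mathcal Fy')_t=\sum_jf_jy'_{t+j}$ with $T''\ge(1-3\eta)T$ output entries. We also construct a real subspace $\mathcal Y$, independent of $u$, such that

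$$\operatorname{dist}(\mathcal FH_d'^\top b',\mathcal Y)\le s\|b'\|\ \text{ for all real }b',\qquad \dim\mathcal Y\le\kappa(1+2\eta)qn. \tag{7}$$

Here $\kappa\in\{1,2\}$, and $\kappa=2$ occurs only if the two arcs of $\mathcal W(3h)$ are disjoint.

If $n=L$, take $f=1$, $\kappa=1$ and the range of $H_d'^\top$.

If $n<L$, then $s=T\rho^{-n}$. Apply Lemma 1 with length $\lfloor\eta T\rfloor$ and $k=\lceil n\log\rho\rceil$, and call the filter $g_2$ and its width $w$. For large $\rho$, we have $3h\le w\le Cn\log\rho/T$. Convolve $|g_2|^2/\|g_2\|^2$ with the indicator of $\mathcal W(2w)$. The result is an even trigonometric polynomial with values in $[0,1]$, at least $1/2$ on $\mathcal W(w)$ and at most $\rho^{-n}$ outside $\mathcal W(3w)$. Multiplying it by a power of $z$ gives $f$.

On $\mathcal W(3w)$, approximate $\omega\mapsto b'(e^{i\omega})$ by a Taylor polynomial $\tilde b$ with $p=\lceil(1+\eta)n\rceil$ terms, and set $\tilde b=0$ elsewhere. There are two cases.

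- If $\theta$ is within $4w$ of $0$ or $\pi$, expand at that point. The $j$th derivative there lies in $i^j\mathbb R^q$, so $\tilde b$ has $qp$ real parameters. Set $\kappa=1$.
- Otherwise, expand at $\theta$ and use conjugate symmetry on the other arc. This takes $2qp$ real parameters. Set $\kappa=2$.

The $p$th derivative is bounded by $L'^p\sqrt{L'}\|b'\|$. For large $\rho$,

$$\frac{(7wL')^p}{p!}\le\Big(\frac{C\log\rho}{\rho}\Big)^{p}\le\rho^{-n}.$$

Consequently $|fb'-f\tilde b|\le\rho^{-n}\sqrt{L'}\|b'\|$ on the whole circle. Now

$$(\mathcal FH_d'^\top b')_t=\int e^{i\omega t}\,d(e^{-i\omega})^\top(fb')(e^{i\omega}).$$

By Bessel's inequality, replacing $b'$ by $\tilde b$ changes this vector by at most $\rho^{-n}\sqrt{qNL'}\,\|b'\|\le s\|b'\|$. The vectors obtained after the replacement span a real space $\mathcal Y$ that satisfies (7).

*Step 4: the input filter occupies more dimensions.* Fix $a'\in\mathcal A_\theta$ and let $\tau=\sqrt L\,e^{-(1-\eta)\ell}$. Since $|\mathcal W(2h)|\le C\ell/L$, some channel of $a'$ has modulus at least $c\sqrt{L/\ell}$ at some $\omega_0\in\mathcal W(2h)$. Multiply this channel by $g(e^{-i\omega_0}z)$. The product has degree at most $(1+2\eta)L$ and the same value at $\omega_0$. Its modulus is at most $|a'|$ everywhere, and at most $\sqrt{L'}e^{-2\ell}\le\tau$ for $|\omega-\omega_0|\ge h$.

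Let $x\le2h$ be the arc length of the set where the product exceeds $\tau$ in modulus. Lemma 2 gives

$$c\sqrt{L/\ell}\le\tau\exp\big((1+2\eta)L\tan(x/4)\big).$$

As $\ell$ is large and $h$ is small, $x\ge4(1-5\eta)\ell/L$. The set $\mathcal E=\{|a'|>\tau\}\cap\mathcal W(3h)$ is symmetric because $a'$ is real, so $|\mathcal E|\ge\kappa x/2\pi$. Together with (3) and (7), this yields

$$T''|\mathcal E|-\dim\mathcal Y\ge\kappa qn\big[(1-8\eta)(1+20\eta)-(1+2\eta)\big]\ge\eta qn\ge c\rho\ell. \tag{8}$$

*Step 5: small-ball estimate.* Let $P$ be the orthogonal projector onto $\mathcal Y^\perp$, and define the matrix $S$ by $Su=P\mathcal FH_u'^\top a'$. Then

$$SS^\top=P\,\mathcal T_{T''}(|fa'|^2)P\succeq\tfrac14\tau^2P\,\mathcal T_{T''}(1_{\mathcal E})P .$$

The eigenvalues of $\mathcal T_{T''}(1_{\mathcal E})$ lie in $[0,1]$ and sum to $T''|\mathcal E|$. For $t\ge0$ and $\mu\in[0,1]$, we have $1+t\mu\ge(1+t)^\mu$. By eigenvalue interlacing,

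$$\det\big(I+tP\,\mathcal T_{T''}(1_{\mathcal E})P\big)\ge(1+t)^{T''|\mathcal E|-\dim\mathcal Y}.$$

Apply Lemma 3(b) to $e^\ell S/\sqrt L$. Markov's inequality and (8) give, for large $\ell$,

$$\Pr\big(\|Su\|\le3e^{-\ell}\sqrt T\big)\le e^{9\rho/2}\big(1+ce^{2\eta\ell}\big)^{-c\rho\ell}\le e^{-c\rho\ell^2}. \tag{9}$$

*Step 6: union bound.* Lemma 3(a), applied to each channel, gives $\|H_u'\|\le C\ell\sqrt T$ except with probability $me^{-\rho\ell^2}$. By (6) and (7), $\|P\mathcal FH_u'^\top a'\|\le\sqrt6e^{-\ell}\sqrt T$. Moving $a'$ to a nearest net point adds at most $C\ell e^{-2\ell}\sqrt T$. Hence the event in (9) occurs for some grid point and some net point. The total probability is at most

$$Le^{C\ell^2-c\rho\ell^2}+me^{-\rho\ell^2},$$

which proves the claim for large $\rho$. ∎

For long records, second moments suffice.

**Proposition 1** (Records of quadratic length). Under Assumption 1 there is $C_1$ such that, if $T\ge C_1L^2$, every fixed $d$ satisfies $\Pr(\psi_0^2\ge T/2)\ge3/4$.

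*Proof:* Let $\Pi$ project onto the row space of $H_d$. Then $\psi_0^2\ge T-\|H_uH_u^\top-TI\|_F-\|H_u\Pi\|_F^2$. Moreover, $\mathbb E\|H_uH_u^\top-TI\|_F^2\le CL^2T$ and $\mathbb E\|H_u\Pi\|_F^2\le mqL^2$. Apply Markov's inequality to both. ∎

## VI. ON PREDICTION FROM EXACT AND INEXACT DATA

Suppose that the recorded states carry independent zero-mean errors $\mu_k$ with covariance $\sigma^2I$, $\sigma>0$. The least error of a prediction formed from the recorded windows is

$$R_\sigma=\sup_{\|(\xi,v)\|=1}\ \min_\alpha\ \big(\mathbb E_\mu\|(H_x+H_\mu)\alpha-\zeta(\xi,v)\|^2\big)^{1/2}.$$

Here $\alpha$ need not satisfy any equation in (2). It may depend on the plant and on the noise-free record, but not on the realization of $\mu$.

**Lemma 4** (From excitation to prediction). Let $s=\sigma\sqrt L$, and let $\psi^+$ be the residual excitation of the same record at depth $L+n_x$. The following bounds hold with constants that depend only on the plant.

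(a) $G\ge1/\psi_0$. If $[B\ E]$ has full column rank, then $R_\sigma\ge c\min\{1,s/\psi_s\}$.

(b) If $A$ is Schur stable and $(A,B)$ is controllable, then $G\le C/\psi_0^+$ and $R_\sigma\le Cs/\psi_s^+$.

The proof is in the Appendix.

An *input design* is a distribution of $u$ with $\mathbb E\|u\|^2\le mN$. A disturbance record is *admissible* if $\|d\|_\infty\le1$ and it is persistently exciting of order $L+n_x+1$, that is, its Hankel matrix of this depth has full row rank. For any fixed initial state of the experiment, define

$$G^*=\inf_{\text{designs}}\ \sup_{d\text{ admissible}}\operatorname{median}(\sqrt T\,G),\qquad R^*_\sigma=\inf_{\text{designs}}\ \sup_{d\text{ admissible}}\operatorname{median}(R_\sigma).$$

**Corollary 1** (Exact cancellation). Fix a plant with $A$ Schur stable and $(A,B)$ controllable, and let $L\to\infty$ and $T/L\to\infty$.

(a) If $T=o(L^2/\log L)$, then
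$$\log G^*=\Big(\frac\pi2+o(1)\Big)\frac{qL^2}{T}.$$

(b) If $T=o(L^2)$, then $G^*\to\infty$. If $T\ge CL^2$ for a suitable $C$, then $G^*$ stays bounded.

The lower bounds hold for every plant.

*Proof:* Persistently exciting records are dense, so each set $\mathcal N(d^\circ)$ in Theorem 1 contains admissible ones. Set $s=0$. The lower bounds follow from Lemma 4(a), Markov's inequality and the corresponding parts of Theorem 1. In (a), the factor $\sqrt L$ is negligible because $\log L=o(\lambda)$.

For the upper bounds, take a uniform white input and apply Lemma 4(b). Passing to depth $L+n_x$ changes $\lambda$ by a factor $1+o(1)$. In (a), Theorem 2 applies, and its failure probability vanishes because $\rho\lambda^2\ge L$. In (b), Proposition 1 applies. ∎

By comparison, Lemma 3(a) and polarization show that $O(L\log L)$ columns suffice if $d$ also satisfies Assumption 1 and is independent of $u$.

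**Corollary 2** (Approximate cancellation). In addition, let $[B\ E]$ have full column rank. Fix $\eta\in(0,1)$ and a sufficiently large integer $\rho$, and put $T=\rho L$ and $\gamma=\pi q/(2\rho\log\rho)$. For all large $L$ and all $\rho^{-L/3}\le\sigma\le1$,

$$c\min\Big\{1,\ \sigma\big(\sqrt L/\sigma\big)^{(1-\eta)\gamma}\Big\}\ \le\ R^*_\sigma\ \le\ C\sigma\big(\sqrt L/\sigma\big)^{(1+\eta)\gamma},$$

where $c,C$ may depend on $\rho$ but not on $L$ or $\sigma$.

*Proof:* With $s=\sigma\sqrt L$, (3) gives $n\le L/2$ and $e^\lambda=(\rho\sqrt L/\sigma)^\gamma$. In particular, $\lambda'=\lambda\ge\frac\gamma2\log L$. Theorem 1(b), Markov's inequality and Lemma 4(a) give the lower bound. For the upper bound, apply Theorem 2 with $\eta/2$ at depth $L+n_x$, and then Lemma 4(b). The failure probability vanishes because $\lambda^2/\log L\to\infty$. ∎

Thus, at a fixed ratio $T/L$, no error bound of the form $C\sigma$ holds for these predictors uniformly over horizons and admissible disturbances. This remains true if $C$ may grow polynomially with $L$, as the choice $\sigma=\rho^{-L/3}$ shows.

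**Remark 3.** The lower bound on $\|\alpha\|$ uses only $H_u\alpha=v$ and $H_d\alpha=0$. It therefore applies to the predictor of [1] with any feedback gain and any regularizer, even if the state record is noisy. The bound on $R_\sigma$ does not cover coefficients that depend on the noise realization. Neither bound restricts methods that first identify $(A,B,E)$ from short windows. At fixed depth, Proposition 1 shows that no comparable loss of excitation occurs.

## VII. CONCLUSION

Cancelling a recorded disturbance can remove a frequency band from the input data, even when that disturbance is bounded and persistently exciting. For large $T/L$, we determined the worst-case loss to leading order in the exponent and showed that white inputs attain it. To obtain coefficients of order $T^{-1/2}$, the nominal predictor of [1] needs either a record of quadratic length or further assumptions on the disturbance. The exact exponent for moderate $T/L$, and matching prediction bounds for plants that are not Schur stable, remain open.

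## APPENDIX

### A. Proof of Lemma 1

Let $p=\lfloor M/k\rfloor\ge M/(2k)$ and $g(z)=((1+\dots+z^{p-1})/p)^k$. For $h\le|\omega|\le\pi$,

$$|g(e^{i\omega})|\le\big(\pi/(p|\omega|)\big)^k\le e^{-2k}(h/|\omega|)^k .$$

The tail integral is therefore at most $e^{-4k}h/(\pi(2k-1))\le16e^{-4k}/M\le e^{-2k}/M$. Finally, $\|g\|^2\ge g(1)^2/M=1/M$. ∎

### B. Proof of Lemma 3(b)

Let $S_j$ be the columns of $S$, and let $\phi$ be the characteristic function of an entry of $u$. For a standard Gaussian vector $Z$,

$$\mathbb Ee^{-\|Su\|^2/2}=\mathbb E\prod_j\phi(S_j^\top Z).$$

For independent standard Gaussians $Y_j$, Assumption 1 reads $|\phi(x)|\le\mathbb Ee^{-c_0x^2Y_j^2/2}$. Integrating out $Z$ bounds the expectation above by $\mathbb Ee^{-V(x)/2}\le\mathbb Ee^{-V(x)/4}$, where

$$x_j=\log Y_j^2,\qquad V(x)=\log\det\Big(I+c_0\sum_je^{x_j}S_jS_j^\top\Big)\ge0 .$$

By the Cauchy–Binet formula, $e^V$ is a nonnegative combination of the functions $\exp(\sum_{j\in J}x_j)$ over index sets $J$. Hence $V$ is convex, with partial derivatives in $[0,1]$.

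Choose $\bar x$ such that $e^{\bar x/4}\,\mathbb E|Y_1|^{-1/2}=1$. The tangent plane at $\bar x\mathbf 1$ gives $V(x)\ge V(\bar x\mathbf 1)+\sum_jp_j(x_j-\bar x)$ with $p_j\in[0,1]$. By Jensen's inequality, $\mathbb Ee^{-p_j(x_j-\bar x)/4}\le1$. Independence now yields the claim with $c=c_0e^{\bar x}$. ∎

### C. Proof of Lemma 4

(a) Let $(a,b)$ attain the minimum in Definition 2, and take $\xi=0$ and $v=a$. Every $\alpha$ satisfies

$$1=(H_u^\top a+H_d^\top b)^\top\alpha-b^\top H_d\alpha-a^\top(H_u\alpha-v).$$

With tolerance zero and (2), this gives $1\le\psi_0\|\alpha\|$. With tolerance $s>0$, the Cauchy–Schwarz inequality gives

$$1\le(1+\psi_s^2/s^2)\big(s^2\|\alpha\|^2+\|H_d\alpha\|^2+\|H_u\alpha-v\|^2\big). \tag{10}$$

Put $e=H_x\alpha-\zeta(\xi,v)$. The mean squared prediction error equals $\|e\|^2+n_x(L+1)\sigma^2\|\alpha\|^2$, and

$$e_{l+1}-Ae_l=B(H_u\alpha-v)_l+E(H_d\alpha)_l. \tag{11}$$

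If $[B\ E]$ has full column rank, the mean squared error is thus at least a constant times the last factor of (10).

(b) We filter by the characteristic polynomial, the device behind the quantitative fundamental lemmas [5], [6]. Write $\chi(z)=\det(zI-A)$ and $\operatorname{adj}(zI-A)=\sum_jN_jz^j$. For $v'\in\mathbb R^{m(L+n_x)}$, define

$$\Lambda v'=\Big(\sum_jN_jBv'_j,\ \Big(\sum_j\chi_jv'_{l+j}\Big)_{0\le l<L}\Big).$$

The transpose maps $(\xi,a)$ to the polynomial $\chi(z)\big(B^\top(zI-A^\top)^{-1}\xi+a(z)\big)$. Since $A$ is Schur stable, the first summand contains only negative powers of $z$ on the circle and is orthogonal to $a$. With the controllability Gramian $W\succ0$,

$$\|\Lambda^\top(\xi,a)\|^2\ge\min_{|z|=1}|\chi(z)|^2\,\big(\xi^\top W\xi+\|a\|^2\big).$$

Hence every unit vector $(\xi,v)$ equals $\Lambda v'$ for some $v'$ with $\|v'\|\le C$.

Let $H_u^+,H_d^+$ have depth $L+n_x$, and assume $\psi_s^+>0$. Put $Q=(I+H_d^{+\top}H_d^+/s^2)^{-1}$. For tolerance zero, let $Q$ be the projector onto $\ker H_d^+$ instead. Then $(\psi_s^+)^2$ is the least eigenvalue of $H_u^+QH_u^{+\top}$, and

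$$\alpha'=QH_u^{+\top}(H_u^+QH_u^{+\top})^{-1}v'$$

satisfies $H_u^+\alpha'=v'$, $\|\alpha'\|\le C/\psi_s^+$ and $\|H_d^+\alpha'\|\le Cs/\psi_s^+$.

Set $\alpha(z)=\chi(z)\alpha'(z)$. Then $H_u\alpha=v$, $\|\alpha\|\le C/\psi_s^+$ and $\|H_d\alpha\|\le Cs/\psi_s^+$. By the Cayley–Hamilton theorem, $\sum_j\chi_jx_{t+j}=\sum_jN_j(Bu_{t+j}+Ed_{t+j})$, so that $\|X\alpha-\xi\|\le Cs/\psi_s^+$. For tolerance zero, $\alpha$ solves (2), which bounds $G$. For $s=\sigma\sqrt L$, stability of $A$ and (11) give $\|e\|\le Cs/\psi_s^+$, which bounds $R_\sigma$. ∎
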